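\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\esssup}{\operatorname{ess\,sup}}
\newcommand{\essinf}{\operatorname{ess\,inf}}

\title{Rare Events of the $RS/GI/1$ Queue:\\ Large Deviations for All Distributions, and\\ Generic Exact Asymptotics for Smooth Light-Tailed Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
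\maketitle

\begin{abstract}
A single server is fed by $n$ jobs with independent and identically distributed (i.i.d.) arrival epochs and, independently, i.i.d.\ service times scaled by $1/n$. Honnappa proved a large deviations principle (LDP) for the workload ahead of job $\lfloor nt\rfloor$ when the epochs are uniform and the service times are light tailed. We prove the LDP for every arrival distribution and every service distribution, and we replace the variational problem over paths by at most three scalar optimizations. For $0<t<1$, a smooth positive arrival density, and non-constant light-tailed service times whose moment generating function diverges at the end of its domain, we also find the overflow probability up to a factor $1+o(1)$. This requires a non-degeneracy condition. We show that the condition always holds for uniform epochs, and that in general it holds for almost every choice of $t$, overflow level and load.
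\end{abstract}

\section{Introduction}
This paper is about unusually long and unusually short waits in a transitory queue, that is, a queue that receives only finitely many jobs over its lifetime. The model is the $RS/GI/1$ (or $\Delta_{(i)}/GI/1$) queue. Each of $n$ jobs draws its arrival epoch independently from a distribution $F$ on $[0,\infty)$. The service times are i.i.d., independent of the epochs, and divided by $n$. Fluid and diffusion approximations for this queue are developed in \cite{HJW,BHL}. We study the workload $W^n_k$ found by the $k$th arrival, where $k/n\to t$.

The main theorem of Honnappa \cite[Theorem 4.1]{Ho} is a large deviations principle (LDP) for $W^n_{\lfloor nt\rfloor}$, for uniform $F$ and service times with finite exponential moments. Its rate function is a nested infimum over two path spaces. An extension to absolutely continuous $F$ is indicated there, while general arrival distributions, in particular those without a density, are posed as an open problem. Glynn and Honnappa \cite[Theorem 6.1]{GH} consider the workload at a fixed clock time instead. They find the logarithmic asymptotics of its upper tail when $F$ has a positive continuous density and the relevant exponential twists exist. For the order statistics alone, Duffy, Macci and Torrisi \cite{DMT} prove a sample path LDP when $F$ is strictly increasing.

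Related finite-population models have been studied in risk theory. Leijdekker, Mandjes and Spreij \cite{LMS} obtain exact asymptotics for a barrier crossing probability when the epochs lie on a fixed grid, where a single grid point dominates. Logarithmic asymptotics in continuous time are given in \cite{DM} for a credit risk model and, recently, in \cite{DCM} for queues with scheduled arrivals. With uniform epochs and constant service times, $W^n_k$ is a one-sided Kolmogorov--Smirnov type statistic, for which sharp results are classical; see Siegmund \cite{Si}. We know of no earlier LDP for $W^n_k$ with general $F$, and of no exact large deviation asymptotics for $W^n_k$ with general random service times.

Our first result, Theorem~\ref{thm:ldp}, is the LDP for $W^n_k$ with no assumption on either distribution. The arrival distribution may have atoms, a singular part and gaps in its support. The service times may be zero, heavy tailed, or of infinite mean. When the support has a gap, the quantile function is discontinuous and the workload need not even have a deterministic fluid limit. We therefore do not use the contraction principle. We condition on the quantile at which job $k$ arrives, and prove upper bounds that are uniform over the resulting conditional models (Lemma~\ref{lem:upper}). The rate function is explicit. Its upper branch has the form found in \cite{GH}, familiar from many-sources asymptotics \cite{BD}. Its lower branch is expressed through a least concave majorant, a device that we borrow from monotone density estimation \cite{Gr}. The same proof gives a full LDP for the clock-time workload of \cite{GH} (Corollary~\ref{cor:clock}).

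Our second result, Theorem~\ref{thm:exact}, goes beyond the logarithmic scale. For $0<t<1$, smooth $F$ and light-tailed, non-constant service times (Assumption~\ref{ass}), it gives $\bbP(W^n_k>y)$ up to a factor $1+o(1)$ at levels $y$ above the fluid limit, provided that the most likely busy periods are non-degenerate. Proposition~\ref{prop:regular} verifies this proviso for all parameters when $F$ is uniform, as in \cite{Ho}, and for almost all parameters in general. The prefactor is of order $1$ or $n^{-1/2}$, according to where the busy period starts. The same dichotomy is known for finite-time ruin with Poisson input \cite{Hog}. No lattice or non-lattice condition is needed. The proof combines a busy period decomposition in the manner of Bene\v{s} \cite{Be,NRSV}, Tak\'acs' ballot theorem \cite{Ta}, and a Laplace approximation for i.i.d.\ sums in the spirit of Martin-L\"of \cite{ML}.

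\subsection{Notation}
We write $\bbE[X;A]=\bbE[X\mathbf 1_A]$ and $x_+=\max(x,0)$, and $x_n\sim y_n$ means $x_n/y_n\to1$. We use the conventions $0\cdot\infty=0\log0=0$ and $0^0=1$. For $0<t\le1$ and $0<u<1$, put
\[
I_t(u)=t\log\frac tu+(1-t)\log\frac{1-t}{1-u}.
\]

\begin{definition}[LDP]
Let $J:[0,\infty)\to[0,\infty]$ be lower semicontinuous. Non-negative random variables $X_n$ satisfy the LDP with rate function $J$ if, for all open $O$ and closed $C$ in $[0,\infty)$,
\[
\liminf_n\frac1n\log\bbP(X_n\in O)\ge-\inf_OJ,\qquad \limsup_n\frac1n\log\bbP(X_n\in C)\le-\inf_CJ .
\]
We call $J$ good if its sublevel sets are compact.
\end{definition}

\section{Model}\label{sec:model}
Let $F$ be any distribution function on $[0,\infty)$ and let $Q(u)=\inf\{x:F(x)\ge u\}$ be its left-continuous quantile function. The arrival epochs are $T_{(i)}=Q(U_{(i)})$, where $U_{(1)}<\dots<U_{(n)}$ are the order statistics of $n$ independent uniform variables on $(0,1)$. Job $i$ needs $\nu_i/n$ units of service. Here $\nu,\nu_1,\nu_2,\dots$ are i.i.d., take values in $[0,\infty)$, and are independent of the epochs. The law of the model is the same whether service times are attached to the jobs before or after ordering. We write
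\[
S_j=\nu_1+\dots+\nu_j,\quad \rho=\bbE\nu\in[0,\infty],\quad M(\theta)=\bbE e^{\theta\nu},\quad \theta_*=\sup\{\theta:M(\theta)<\infty\}\in[0,\infty].
\]
The workload ahead of job $j$ satisfies $W^n_1=0$ and $W^n_{j+1}=(W^n_j+\nu_j/n-T_{(j+1)}+T_{(j)})_+$. Solving this recursion gives
\begin{equation}\label{eq:W}
W^n_k=\max_{s\ge0}\Big\{\frac1n\sum_{i<k}\nu_i\ind{T_{(k)}-T_{(i)}\le s}-s\Big\}.
\end{equation}
Throughout, $1\le k=k_n\le n$ and $k/n\to t\in(0,1]$. The choice $k=\lfloor nt\rfloor$ gives the variable $W^n(t)$ of \cite{Ho}.

Formula \eqref{eq:W} depends on the earlier epochs only through their ages at time $T_{(k)}$. Call $H(s)=\bbP(D\le s)$ an \emph{age law} if $D$ takes values in $[0,s_0]\cup\{\infty\}$ for some finite $s_0$, and $\bbP(D<\infty)>0$. For i.i.d.\ copies $D_i$ of $D$, independent of the service times, define
\[
V_{n,m}=\max_{s\ge0}\Big\{\frac1n\sum_{i\le m}\nu_i\ind{D_i\le s}-s\Big\},\qquad m\le n.
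\]
If $U$ is uniform on $(0,u)$, then $Q(u)-Q(U)$ has the age law
\begin{equation}\label{eq:Hu}
H_u(s)=1-\frac{F\big((Q(u)-s)-\big)}{u},\qquad s\ge0 .
\end{equation}

\begin{proposition}\label{prop:cond}
Given $U_{(k)}=u$, the workload $W^n_k$ is distributed as $V_{n,k-1}$ with age law $H_u$. Moreover, there are $\delta_n\to0$ such that the density of $U_{(k)}$ is at most $\exp\{n\delta_n-n(1-\delta_n)I_t(u)\}$ for all $u\in(0,1)$.
\end{proposition}
\begin{proof}
Given $U_{(k)}=u$, the smaller points are the order statistics of $k-1$ independent uniform variables on $(0,u)$. The first claim therefore follows from \eqref{eq:W}. The density of $U_{(k)}$ is $k\binom nk u^{k-1}(1-u)^{n-k}$. By Stirling's formula $k\binom nk=e^{o(n)}t^{-nt}(1-t)^{-n(1-t)}$. Also $k-1\ge(1-o(1))nt$ and $n-k\ge(1-o(1))n(1-t)$, which gives the bound.
\end{proof}

We first analyze $V_{n,m}$ for an arbitrary age law, and then integrate over $u$. Large deviations of mixtures are usually obtained from continuity in the mixing parameter, as in \cite{DiZa}. Since $u\mapsto H_u$ may be discontinuous, we use bounds that hold uniformly in $H$ instead.

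\section{Large deviations at a fixed epoch}\label{sec:fixed}
\subsection{The rate function}
Fix $t\in(0,1]$ and an age law $H$. The fluid value of $V_{n,m}$ when $m/n\to t$ is
\[
w=\sup_{s\ge0}\{t\rho H(s)-s\}\in[0,\infty].
\]
For $y\ge w$ define
\begin{equation}\label{eq:Kplus}
K^+(y)=\inf_{s\ge0}\,\sup_{\theta\ge0}\big\{\theta(y+s)-t\log\big(1-H(s)+H(s)M(\theta)\big)\big\}.
\end{equation}
For $0<y<w$, let $Y=y+D$, and let $\hat H$ be the least concave majorant of $x\mapsto\bbP(Y\le x)$ on $[0,\infty)$. Let $h$ be the left derivative of $\hat H$, with $h(\infty)=0$. Since $\hat H(x)\le\min\{x/y,H(s_0)\}$, the function $h$ is non-increasing, takes values in $[0,1/y]$, and vanishes beyond $y+s_0$. Put
\[
\ell(\lambda)=\max_{\eta\ge0}\{\lambda(1-M(-\eta))-\eta\},\qquad\lambda\ge0,
\]
and define
\begin{equation}\label{eq:Kminus}
K^-(y)=\sup_{c\ge t}\kappa(c),\qquad \kappa(c)=t\log\frac ct+t-c+\int_0^\infty\ell\big(c\,h(x)\big)\,dx .
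\end{equation}
Finally, set
\begin{equation}\label{eq:K}
K(y)=K_{t,H}(y)=\begin{cases}K^+(y),&y\ge w,\\ K^-(y),&0<y<w,\\ \infty,&0=y<w.\end{cases}
\end{equation}
The last line is only a convention, since we shall pass to a lower semicontinuous envelope. Clearly $K\ge0$. If $w<\infty$, the supremum defining $w$ is attained, and Jensen's inequality at a maximizer gives $K(w)=0$. If $\theta_*=0$, then $K^+\equiv0$.

The next lemma contains all that we need about the majorant. For $0<v<h(0+)$, let $x_v=\max\{x:h(x)\ge v\}$.

\begin{lemma}\label{lem:majorant}
Let $0<y<w$.

\noindent a) For Borel $\phi\ge0$ with $\phi(0)=0$, we have $\bbE\phi(h(Y))=\int_0^\infty\phi(h(x))h(x)\,dx$. In particular, $h(Y)>0$ almost surely on $\{D<\infty\}$.

\noindent b) For all $x>0$, we have $\bbE[1/h(Y);Y\le x]\le x$. Equality holds at every $x_v$, and $x_v\ge y$.
\end{lemma}
\begin{proof}
a) Suppose that $\bbP(Y\le x_v)<\hat H(x_v)$. A distribution function is upper semicontinuous, so replacing $\hat H$ by its chord on a small interval around $x_v$ still gives a concave majorant. Hence $\hat H$ is affine near $x_v$, contrary to the definition of $x_v$. Therefore
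\[
\bbP(h(Y)\ge v)=\bbP(Y\le x_v)=\hat H(x_v)=\int h\,\ind{h\ge v}\,dx>0 .
\]
These identities determine the law of $h(Y)$ on $(0,\infty)$, whose total mass is $\int h\,dx=\bbP(D<\infty)$. They also show that $x_v\ge y$.

b) Equality at $x_v$ follows from a) with $\phi(r)=r^{-1}\ind{r\ge v}$. For general $x$, let $v=h(x)$, and let $x'\le x$ be the length of the interval $\{h>v\}$. By a), $\bbE[1/h(Y);h(Y)>v]=x'$ and $\bbP(h(Y)>v)=\hat H(x')$. If $v=0$ we are done. Otherwise $\{h(Y)>v\}\subset\{Y\le x\}\subset\{h(Y)\ge v\}$, so
\[
\bbE[1/h(Y);Y\le x]=x'+\frac{\bbP(Y\le x)-\hat H(x')}v\le x'+\frac{\hat H(x)-\hat H(x')}v=x.\qedhere
\]
\end{proof}

When $w>0$ we have $\bbP(\nu>0)>0$, so the maximizer $\eta(\lambda)$ in the definition of $\ell$ is unique. It is continuous and non-decreasing in $\lambda$, it vanishes exactly when $\lambda\rho\le1$, and for $\lambda>0$
\begin{equation}\label{eq:eta}
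\lambda\,\bbE[\nu e^{-\eta(\lambda)\nu}]=\min(\lambda\rho,1),\qquad \ell'(\lambda)=1-M(-\eta(\lambda)).
\end{equation}
Put $\eta_c(x)=\eta(c\,h(x))$ and $Z_c=\bbE e^{-\eta_c(Y)\nu}\le1$. Lemma~\ref{lem:majorant}a) gives $Z_c=1-\int h\,(1-M(-\eta_c))\,dx$, and hence
\begin{equation}\label{eq:kappa}
\kappa(c)=t\log\frac ct+t-cZ_c-\int_0^\infty\eta_c\,dx,\qquad \kappa'(c)=\frac tc-Z_c .
\end{equation}

\subsection{Uniform upper bounds}
\begin{lemma}\label{lem:upper}
a) If $0<y<w$ and $m\ge nt$, then $\bbP(V_{n,m}\le y)\le e^{-nK^-(y)}$.

\noindent b) Let $m/n\to t$, $y\ge0$, $\eps>0$ and $0<N<\infty$. There are $\delta_n\to0$, not depending on $H$, such that
\[
\bbP(|V_{n,m}-y|\le\eps)\le\exp\Big\{n\delta_n-n\min\Big(N,\inf_{z\ge0,\,|z-y|\le3\eps}K(z)\Big)\Big\}.
\]
\end{lemma}
\begin{proof}
a) Let $Y_i=y+D_i$. On $\{V_{n,m}\le y\}$ we have $n^{-1}\sum_i\nu_i\ind{Y_i\le x}\le x$ for all $x\ge0$. Since $\eta_c$ is non-increasing, integration over its level sets gives $\sum_i\eta_c(Y_i)\nu_i\le n\int\eta_c\,dx$. By Markov's inequality,
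\[
\bbP(V_{n,m}\le y)\le Z_c^{\,m}\,e^{n\int\eta_c\,dx}\le \exp\Big\{n\Big(t\log Z_c+\int\eta_c\,dx\Big)\Big\}\le e^{-n\kappa(c)} .
\]
The last step uses \eqref{eq:kappa} and $\log(cZ_c/t)\le cZ_c/t-1$. Now optimize over $c$.

b) If $|w-y|\le3\eps$, the infimum is zero and there is nothing to prove.

Let $w>y+3\eps$. Put $m'=\max(m,\lceil nt\rceil)=m+o(n)$, and choose $C$ with $\bbP(\nu\le C)\ge1/2$. Adding $m'-m$ jobs with $\nu_i\le C$ increases the workload by at most $\eps$ when $n$ is large. Thus, by a),
\[
2^{m-m'}\,\bbP(V_{n,m}\le y+\eps)\le\bbP(V_{n,m'}\le y+2\eps)\le e^{-nK(y+2\eps)} .
\]

Let $w<y-3\eps$. We may assume $\theta_*>0$, since otherwise $K^+\equiv0$. Choose $C$ with $\bbP(S_n>nC)\le e^{-nN}$ for all $n$. On $\{V_{n,m}\ge y-\eps,\ S_n\le nC\}$, the maximum defining $V_{n,m}$ is attained in $[0,C]$. Round the maximizer up to a multiple $s$ of $\eps$. For large $n$,
\[
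\sum_{i\le m}\nu_i\ind{D_i\le s}\ge n(y-2\eps+s)\ge\frac mt\,(y-3\eps+s).
\]
Chernoff's inequality and a union bound over $s$ give
\[
\bbP(V_{n,m}\ge y-\eps)\le e^{-nN}+(C/\eps+2)\,e^{-(m/t)K(y-3\eps)} .
\]
None of the constants or thresholds on $n$ depends on $H$.
\end{proof}

\subsection{Twisted laws and the lower bound}
Let $P$ be the law of $(D,\nu)$. Call a probability law $R$ \emph{admissible} if it is equivalent to $P$ and $\bbE_R[\nu;D<\infty]<\infty$. For such $R$, put
\[
\Phi(R)=\sup_{s\ge0}\{t\,\bbE_R[\nu;D\le s]-s\},\qquad \Ent(R)=\bbE_R\log\frac{dR}{dP}.
\]

\begin{lemma}\label{lem:twist}
If $K(y)<\infty$ and $\eps>0$, there is an admissible $R$ with $|\Phi(R)-y|\le\eps$ and $t\Ent(R)\le K(y)+\eps$.
\end{lemma}
\begin{proof}
First let $y\ge w$, so that $\rho<\infty$. If $y\le w+\eps$, take $R=P$. Otherwise choose $s$ for which the supremum in \eqref{eq:Kplus} is less than $K(y)+\eps$. Put $X=\nu\ind{D\le s}$ and $x=(y-\eps+s)/t$. Then $x>\bbE X$. Also $x<\esssup X$, because that supremum is finite.

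For $C>x$, the function $\phi_C(\theta)=\theta x-\log\bbE e^{\theta\min(X,C)}$ increases at $0$ and tends to $-\infty$. It therefore has a maximizer $\theta_C>0$. The law $R_C$ with density proportional to $e^{\theta_C\min(X,C)}$ is admissible, and it satisfies $\bbE_{R_C}X\ge x$ and $\Ent(R_C)=\max\phi_C$. The functions $\phi_C$ decrease in $C$ and have compact superlevel sets in $[0,\infty)$. Hence $\max\phi_C$ decreases to $\sup_{\theta\ge0}\{\theta x-\log\bbE e^{\theta X}\}$. For large $C$ we thus have $t\Ent(R_C)\le K(y)+\eps$ and $\Phi(R_C)\ge y-\eps$. On the segment from $P$ to $R_C$, the functional $\Phi$ is continuous and $\Ent$ is convex. Since $\Phi(P)=w<y-\eps$, some point of the segment has $\Phi=y-\eps$ and the required entropy.

Now let $0<y<w$. The function $\tau_c=t/(cZ_c)$ is continuous in $c$, and $\tau_t\ge1$. By \eqref{eq:kappa}, $\kappa'(c)=(t/c)(1-1/\tau_c)$. Since $\kappa$ is bounded above, $\inf_{c\ge t}\tau_c\le1$. We can therefore choose $c\ge t$ such that $\tau=\tau_c\ge1$ is as close to $1$ as we wish. Let $dR/dP=e^{-\eta_c(Y)\nu}/Z_c$. By \eqref{eq:eta},
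\[
t\,\bbE_R[\nu;Y\le x]=\tau\,\bbE[\min(c\rho,1/h(Y));Y\le x].
\]
By Lemma~\ref{lem:majorant}b) this is at most $\tau x$. Thus $R$ is admissible and $\Phi(R)\le y+(\tau-1)(y+s_0)$. As $y<w$, we have $t\rho\hat H(x)>x$ for some $x$, so there is $v\in(0,h(0+))$ with $c\rho v>1$. At $x=x_v\ge y$ the display equals $\tau x_v$, and hence $\Phi(R)\ge y$.

Finally, $\eta_c>0$ only where $c\rho h>1$. So \eqref{eq:eta} and Lemma~\ref{lem:majorant}a) give $t\,\bbE_R[\eta_c(Y)\nu]=\tau\int\eta_c\,dx$. By \eqref{eq:kappa},
\[
t\Ent(R)=-t\log Z_c-\tau\int\eta_c\,dx\le\kappa(c)+t\log\tau-t+t/\tau\le K(y)+\log\tau .
\]
Taking $\tau$ close to $1$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $m/n\to t$, $y\ge0$ and $\eps>0$. Let $A_n$ be the event that
\[
|V_{n,m}-y|\le\eps,\qquad \min_{i\le m}D_i\le\essinf D+\eps,\qquad \max_{i\le m}\nu_i\ind{D_i<\infty}\le n\eps .
\]
Then $\liminf_n n^{-1}\log\bbP(A_n)\ge-K(y)$.
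\end{lemma}
\begin{proof}
Assume $K(y)<\infty$, and take $R$ from Lemma~\ref{lem:twist} with $\eps'<\eps$ in place of $\eps$. Under $R^{\otimes m}$, the Glivenko--Cantelli argument shows that $n^{-1}\sum_i\nu_i\ind{D_i\le s}\to t\,\bbE_R[\nu;D\le s]$ in probability, uniformly in $s$. So $V_{n,m}\to\Phi(R)$. The other two conditions hold with probability tending to one because $R$ is admissible. By the law of large numbers, so does the condition $\sum_{i\le m}\log(dR/dP)(D_i,\nu_i)\le n(K(y)+2\eps')$. Changing measure gives $\bbP(A_n)\ge(1-o(1))e^{-n(K(y)+2\eps')}$. Let $\eps'\downarrow0$.
\end{proof}

\section{An LDP for the Workload}\label{sec:ldp}
We can now remove the conditioning on $U_{(k)}$.

\begin{theorem}[LDP for the Workload]\label{thm:ldp}
Let $F$ and the law of $\nu$ be arbitrary distributions on $[0,\infty)$, and let $k/n\to t\in(0,1]$. Then $W^n_k$ satisfies the LDP with rate function
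\begin{equation}\label{eq:J}
J_t(y)=\lim_{\eps\downarrow0}\ \inf_{z\ge0,\,|z-y|\le\eps}\ \inf_{0<u<1}\big\{I_t(u)+K_{t,H_u}(z)\big\},
\end{equation}
where $H_u$ is given by \eqref{eq:Hu} and $K_{t,H}$ by \eqref{eq:Kplus}--\eqref{eq:K}. The rate function is good if and only if $\theta_*>0$.
\end{theorem}
\begin{proof}
The function $J_t$ is lower semicontinuous by construction.

a) \emph{Open sets.} Fix $u$, $z$ and $\eps$. The probability that exactly $k$ of the uniform points lie in $(0,u)$ is $\binom nk u^k(1-u)^{n-k}=e^{-nI_t(u)+o(n)}$. Given this event, the ages $D_i$ of these $k$ jobs at time $Q(u)$, taken in random order, are i.i.d.\ with law $H_u$. Job $k$ is the last of them, so by \eqref{eq:W}
\[
V_{n,k}=\big(W^n_k+\nu_k/n-\min_iD_i\big)_+ .
\]
Since $Q$ is left-continuous, $\essinf D=0$. The event of Lemma~\ref{lem:lower}, with $m=k$ and level $z$, therefore implies $|W^n_k-z|\le3\eps$. Hence
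\[
\liminf_n\frac1n\log\bbP(|W^n_k-z|\le3\eps)\ge-I_t(u)-K_{t,H_u}(z).
\]
This holds for all $u$, $z$ and $\eps$, which gives the lower bound for open sets.

b) \emph{Compact sets.} Integrate the bound of Lemma~\ref{lem:upper}b) against the density bound of Proposition~\ref{prop:cond}. Both bounds are uniform in $u$. Letting $n\to\infty$ and then $N\to\infty$, we obtain
\[
\limsup_n\frac1n\log\bbP(|W^n_k-y|\le\eps)\le-\inf_{z\ge0,\,|z-y|\le3\eps}\ \inf_u\{I_t(u)+K_{t,H_u}(z)\}.
\]
The right side tends to $-J_t(y)$ as $\eps\downarrow0$. A finite covering gives the upper bound for compact sets.

c) \emph{Closed sets.} If $\theta_*>0$, then $W^n_k\le S_n/n$ is exponentially tight. The upper bound then extends to closed sets, and $J_t$ is good \cite[Lemma 1.2.18]{DZ}.

If $\theta_*=0$, we claim that $K_{t,H}(y)\le-t\log\bbP(\nu\le y)$ for all $y>0$ and all $H$. For $y\ge w$ this is clear, since $K^+\equiv0$. For $y<w$, apply Lemma~\ref{lem:upper}a) with $m=\lceil nt\rceil$, note that $\bbP(V_{n,m}\le y)\ge\bbP(\nu\le y)^m$, and let $n\to\infty$. Since $\inf_uI_t(u)=0$, the claim gives $J_t(y)\to0$ as $y\to\infty$. So $J_t$ is not good, and the upper bound is trivial for unbounded closed sets.
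\end{proof}

At a clock time $x$, give the age $x-T$ to a job with epoch $T\le x$, and the age $\infty$ to a later job. The work in the system at time $x$ is then $V_{n,n}$. The proof above, without the integration over $u$, yields the following.

\begin{corollary}\label{cor:clock}
Let $F$ and the law of $\nu$ be arbitrary, and let $F(x)>0$. The work in the system at time $x$ satisfies the LDP. Its rate function is the lower semicontinuous envelope of $K_{1,H}$, where $H(s)=F(x)-F((x-s)-)$.
\end{corollary}

The ingredients of \eqref{eq:J} are easy to compute. For uniform epochs, $H_u(s)=\min(s/u,1)$ and $h=1/(y+u)$ on $(0,y+u]$. For exponential service times, $\ell(\lambda)=(\sqrt\lambda-1/\sqrt\rho)_+^2$.

To see the effect of a gap, let $F$ put mass $1/2$ at each of $0$ and $1$, and take $\nu\equiv1$ and $t=1/2$. If $N_0$ jobs arrive at time $0$, then $W^n_k$ equals $(k-1)/n$ when $N_0\ge k$, and $(k-1-N_0)/n$ otherwise. Consequently $J_t(y)=I_{1/2-y}(1/2)$ on $[0,1/2)$, while $J_t(1/2)=0$. This rate function has two isolated zeros, and it jumps from $\log2$ to $0$ at $y=1/2$.

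\section{Exact Asymptotics for the Workload}\label{sec:exact}
An LDP determines an overflow probability only up to a factor $e^{o(n)}$. We now identify this factor. The following is in force throughout the section.

\begin{assumption}\label{ass}
(i) $0<t<1$, and $k-nt$ is bounded.

\noindent(ii) $F$ has a density $f$ that is continuously differentiable on $[0,x_F)$ and positive on $(0,x_F)$, where $x_F=\sup\{x:F(x)<1\}\le\infty$.

\noindent(iii) $\nu$ is not constant, $\theta_*>0$, and $M(\theta)\to\infty$ as $\theta\uparrow\theta_*$.

\noindent(iv) $\bar w<y<t\esssup\nu$, where $\bar w=\max_{0\le a\le Q(t)}\{\rho(t-F(a))-Q(t)+a\}$.
\end{assumption}

Condition (iii) holds for gamma service times, and for every non-constant $\nu$ with $\theta_*=\infty$. Condition (iv) says that $y$ lies between the fluid value of the workload and its largest possible value.

\subsection{The most likely busy period}
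For $a\le b$, $0<b<x_F$ and $0\le\theta<\theta_*$, define
\begin{align*}
Z(a,b,\theta)&=F(a)+(F(b)-F(a))M(\theta),\\
L(a,b,\theta)&=\theta(y+b-a)-t\log\frac{Z(a,b,\theta)}t-(1-t)\log\frac{1-F(b)}{1-t},\\
G(a,b)&=\sup_{0\le\theta<\theta_*}L(a,b,\theta).
\end{align*}
For $a\ge0$, $G(a,b)$ is the quantity minimized in \eqref{eq:Kplus} and \eqref{eq:J}, with $u=F(b)$ and $s=b-a$. It is the cost of building up the workload $y$ between time $a$ and an arrival of job $k$ at time $b$. Let $G_*$ be the infimum of $G$ over pairs with $a\ge0$, and call such a pair a \emph{minimizer} if it attains $G_*$. Subscripts $a,b,\theta$ denote partial derivatives, taken from the right at $a=0$. If $0\le a<b$, then $L_{\theta\theta}<0$, because $\nu$ is not constant.

\begin{lemma}\label{lem:min}
The set of minimizers is non-empty and compact. Every minimizer $(a,b)$ has the following properties.

\noindent a) We have $a<b$, and $L(a,b,\cdot)$ has a unique maximizer $\theta\in(0,\theta_*)$. The function $G$ is $C^2$ near $(a,b)$ within $\{a\ge0\}$. At $(a,b,\theta)$ we have $L_\theta=L_b=0$ and $L_a\ge0$, with $L_a=0$ if $a>0$.

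\noindent b) For all $a'<a$, we have $t\rho\,(F(a)-F(a'))/Z(a,b,\theta)<a-a'$.
\end{lemma}
\begin{proof}
The function $G$ is lower semicontinuous and $G(a,b)\ge I_t(F(b))$, so its sublevel sets in $\{a\ge0\}$ are compact. By (iii) it is finite when $0\le a<b$ and $y+b-a<t\esssup\nu$. This proves the first claim.

a) We have $G(b,b)\ge\theta_*y$, so $a<b$ follows once we show that $G_*<\theta_*y$. This is clear if $\theta_*=\infty$. Otherwise let $b'=Q(t)$, and choose $\theta_1<\theta_*$ with $f(b')(M(\theta_1)-1)>\theta_*$. Treating $\theta\le\theta_1$ and $\theta>\theta_1$ separately gives
\[
G(b'-s,b')\le\max\big\{\theta_1(y+s),\ \theta_*(y+s)-f(b')(M(\theta_1)-1)s+o(s)\big\}<\theta_*y
\]
for small $s>0$.

Next we show that $L(a,b,\cdot)$ attains its supremum. If $\theta_*<\infty$, it tends to $-\infty$ at $\theta_*$. If $\theta_*=\infty$ and the supremum is not attained, then $L(a,b,\cdot)$ is strictly increasing. Since $M/Z\le1/(F(b)-F(a))$, there is $C>0$ with $L_b\ge\theta-C$ near $b$, for all $\theta$. Splitting at $\theta=C+1$ gives, for small $\eps>0$,
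\[
G(a,b-\eps)\le\max\{L(a,b,C+1)+C\eps,\ G(a,b)-\eps\}<G(a,b),
\]
a contradiction.

By strict concavity in $\theta$, the maximizer is unique and varies continuously near $(a,b)$. Hence $G$ is differentiable there with gradient $(L_a,L_b)$, and the conditions on $L_a$ and $L_b$ follow from minimality. If the maximizer were $0$, then $L_b=0$ would give $F(b)=t$. But then $L_\theta(a,b,0)\ge y-\bar w>0$, which is impossible. So $\theta>0$ and $L_\theta=0$, and $G$ is $C^2$ by the implicit function theorem.

b) It suffices to treat $0\le a'<a$. Let $T$ have law $F$ and be independent of $\nu$. Let $R$ be the law of $(T,\nu)$ twisted by the density $Z^{-1}\exp(\theta\nu\ind{T\ge a})\ind{T\le b}$. The equation $L_\theta=0$ says that $t\,\bbE_R[\nu;T\ge a]=y+b-a$. If b) fails at $a'$, then $t\,\bbE_R[\nu;T\ge a']\ge y+b-a'$. For every $\vartheta\in[0,\theta_*)$, the variable $\Xi=\vartheta\nu\ind{T\ge a'}-\theta\nu\ind{T\ge a}$ is not constant under $R$. By Jensen's inequality,
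\[
L(a',b,\vartheta)-G_*=\vartheta(y+b-a')-\theta(y+b-a)-t\log\bbE_Re^{\Xi}<0 .
\]
So $(a',b)$ is a minimizer at which the supremum is not attained, contrary to a).
\end{proof}

To each minimizer $(a,b)$, with its $\theta$ and $Z=Z(a,b,\theta)$, we attach the constants
\begin{equation}\label{eq:const}
\begin{gathered}
\lambda=\frac{tf(a)}Z,\qquad q=L_a=\lambda(M(\theta)-1)-\theta,\qquad v=-L_{\theta\theta},\\
\omega=\frac{t(1-F(b))}{(1-t)Z},\qquad A=\frac{tf(b)}{Z\sqrt{t(1-t)v}} .
\end{gathered}
\end{equation}
Since $q\ge0$, we have $f(a)>0$ even if $a=0$. If $q=0$, then $\lambda\rho=\rho\theta/(M(\theta)-1)<1$. If $q>0$, then $a=0$, and we let $\zeta$ be the unique positive root of
\begin{equation}\label{eq:zeta}
\zeta-\lambda(1-M(-\zeta))=q .
\end{equation}

\begin{definition}[Regular Minimizer]
A minimizer is regular if either $q=0$ and the Hessian $\nabla^2G$ is positive definite, or $q>0$ and $G_{bb}>0$.
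\end{definition}

Regular minimizers are isolated. So if all minimizers are regular, there are finitely many of them.

\subsection{A busy period decomposition}
Write $m=k-1$, and for real $a\le T_{(k)}$ let
\[
X(a)=\frac1n\sum_{i<k}\nu_i\ind{T_{(i)}\ge a}-(T_{(k)}-a).
\]
Then $W^n_k=\max X$. The path $X$ is left-continuous, increases at unit rate between downward jumps, and tends to $-\infty$ as $a\to-\infty$. On $\{W^n_k\ge y\}$ let $\sigma=\min\{a:X(a)\ge y\}$, which may be negative. Then $\sigma$ is the unique $a$ such that $X(a)=y$ and $X(a-s)<X(a)$ for all $s>0$.

For $a>0$, take $i$ independent jobs whose epochs $T_l$ have law $F$ conditioned on $(0,a)$, and put
\[
\pi_{n,i}(a)=\bbP\Big(\frac1n\sum_{l\le i}\nu_l\ind{T_l\ge a-s}<s\ \text{ for all }s>0\Big).
\]
For $a\le0$ put $\pi_{n,i}(a)=1$. The following identity adapts Bene\v{s}' formula \cite{Be,NRSV} to the random epoch $T_{(k)}$.

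\begin{lemma}\label{lem:benes}
Let $B_j=a-y+S_j/n$. For a Borel set $\mathcal B\subset\{(a,b):a<b\}$, the probability $\bbP(W^n_k\ge y,\ (\sigma,T_{(k)})\in\mathcal B)$ is the integral over $a\in\bbR$ of
\begin{equation}\label{eq:benes}
k\binom nk\sum_{j=0}^m\binom mjF(a)^{m-j}\pi_{n,m-j}(a)\,
\bbE\big[f(B_j)(F(B_j)-F(a))^j(1-F(B_j))^{n-k};(a,B_j)\in\mathcal B\big].
\end{equation}
\end{lemma}
\begin{proof}
Split the unordered jobs into four groups: the $k$th to arrive, the $j$ that arrive in $[\sigma,T_{(k)})$, the $m-j$ that arrive earlier, and the $n-k$ that arrive later. There are $k\binom nk\binom mj$ such splittings, and they correspond to disjoint events.

Fix a splitting. Condition on the epoch $b$ of the job in the first group and on the service times of the second group. The equation $X(\sigma)=y$ forces $\sigma=a:=b+y-S_j/n$. By the characterization of $\sigma$, the remaining requirements on the last three groups are independent. Their probabilities are $(F(b)-F(a))^j$, $F(a)^{m-j}\pi_{n,m-j}(a)$ and $(1-F(b))^{n-k}$. Integrate against $f(b)\,db$ and, for fixed $S_j$, substitute $b=a-y+S_j/n$.
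\end{proof}

The last substitution is the reason that we need no local limit theorem. To evaluate $\pi_{n,i}$ we use Tak\'acs' ballot theorem \cite{Ta} in the following form. If $U_1,U_2,\dots$ are independent and uniform on $(0,1)$, independent of the $\nu_l$, and $\beta>0$, then
\begin{equation}\label{eq:ballot}
\bbP\Big(\frac1n\sum_{l\le i}\nu_l\ind{U_l\le\beta s}<s\ \text{ for all }s>0\Big)=\bbE\,(1-\beta S_i/n)_+ .
\end{equation}
We also use two classical facts about the $M/G/1$ queue with arrival rate $\lambda$ and service time $\nu$, started empty \cite{Be,Ta}. Let $\mathcal C(\alpha)$ be the work that arrives by time $\alpha$, and let $p(\alpha)$ be the probability that the queue is empty at time $\alpha$. Then, for $q>0$ and $\zeta$ as in \eqref{eq:zeta},
\begin{equation}\label{eq:mg1}
p(\alpha)=\bbE\,(1-\mathcal C(\alpha)/\alpha)_+,\qquad \int_0^\infty e^{-q\alpha}p(\alpha)\,d\alpha=\frac1\zeta .
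\end{equation}

Now fix a regular minimizer $(a_0,b_0)$, with maximizer $\theta_0$. The constants \eqref{eq:const} and the derivatives of $G$ refer to this point. The Jacobian determinant of $(L_b,L_\theta)$ with respect to $(b,\theta)$ is $-vG_{bb}\ne0$. So for real $a$ near $a_0$, the equations $L_b=L_\theta=0$ have a solution $(b(a),\theta(a))$ near $(b_0,\theta_0)$. It is continuous in $a$, and $C^1$ on each side of $0$. Put $\hat G(a)=L(a,b(a),\theta(a))$. Then $\hat G(a_0)=G_*$ and
\begin{equation}\label{eq:Ghat}
\hat G'(a_0)=q,\qquad \hat G''(a_0)=\frac{\det\nabla^2G}{G_{bb}} .
\end{equation}
If $a_0=0$ these are right derivatives, and the left derivative of $\hat G$ at $0$ is $-\theta_0$.

\begin{lemma}\label{lem:local}
For all sufficiently small $\delta>0$,
\[
\bbP\big(W^n_k\ge y,\ |\sigma-a_0|<\delta,\ |T_{(k)}-b_0|<\delta\big)=A\,\omega^{nt-k}\sqrt{\frac n{2\pi G_{bb}}}\int_{a_0-\delta}^{a_0+\delta}\phi_n(a)\,e^{-n\hat G(a)}\,da,
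\]
where the functions $\phi_n$ are uniformly bounded for large $n$. If $a_n\to a_0$, then
\[
\phi_n(a_n)\to\begin{cases}1,&\text{if all }a_n<0,\\ 1-\lambda\rho,&\text{if }q=0\text{ and }na_n\to\infty,\\ p(\alpha),&\text{if }a_n=\alpha/n\text{ with }\alpha>0.\end{cases}
\]
\end{lemma}
\begin{proof}
a) \emph{Change of measure.} Fix $a$, and write $b=b(a)$, $\theta=\theta(a)$ and $Z=Z(a,b,\theta)$. Under $\bbP^a$, let $(\chi_l,\nu_l')$, $l\le m$, be i.i.d.\ pairs. A pair equals $(0,0)$ with probability $F(a)/Z$, and lies in $\{1\}\times dz$ with probability $(F(b)-F(a))e^{\theta z}\,\bbP(\nu\in dz)/Z$. The equation $L_\theta=0$ says that $t\,\bbE^a\nu_1'=y+b-a$. Put
\[
N=\sum_l\chi_l,\quad B=a-y+\frac1n\sum_l\nu_l',\quad x=t\,\bbE^a\chi_1,\quad \xi=(\xi_1,\xi_2)=\sqrt n\,(N/n-x,\ B-b).
\]
Define also
\begin{gather*}
\Lambda(z)=\log\frac{F(z)-F(a)}{F(b)-F(a)},\qquad \psi(z)=-\theta z+x\Lambda(z)+(1-t)\log(1-F(z)),\\
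\mathcal E_n=n(\psi(B)-\psi(b))+\sqrt n\,\xi_1\Lambda(B).
\end{gather*}
The sum in \eqref{eq:benes} equals
\[
Z^m\,\bbE^a\big[\pi_{n,m-N}(a)f(B)\,e^{-n\theta(y+B-a)+N\Lambda(B)}(1-F(B))^{n-k};|B-b_0|<\delta\big].
\]
By Stirling's formula, $k\binom nk\sim t\sqrt{n/(2\pi t(1-t))}\;t^{-k}(1-t)^{k-n}$. Collecting terms gives the stated representation, with
\begin{equation}\label{eq:phi}
\phi_n(a)=\sqrt{vG_{bb}}\ \bbE^a\big[\Upsilon_n\,\pi_{n,m-N}(a)\,e^{\mathcal E_n};|B-b_0|<\delta\big].
\end{equation}
Here $\Upsilon_n$ is the ratio of the two sides in Stirling's formula, multiplied by
\[
\frac{f(B)\,Z(a_0,b_0,\theta_0)}{f(b_0)\,Z}\Big(\frac{t(1-F(B))}{(1-t)Z\,\omega}\Big)^{nt-k}.
\]
It is bounded, and it tends to $1$ as $n\to\infty$, $a\to a_0$ and $B\to b_0$.

b) \emph{Gaussian limit.} Let $\Sigma$ be $t$ times the covariance matrix of $(\chi_1,\nu_1')$ under $\bbP^{a_0}$. Put $r=\Lambda'(b_0)$ and $\gamma=\psi''(b_0)$, both computed at $a=a_0$, and let $\Gamma=\left(\begin{smallmatrix}0&r\\ r&\gamma\end{smallmatrix}\right)$. For every $a$ we have $\Lambda(b)=0$ and $\psi'(b)=-L_b=0$. Taylor's formula gives
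\begin{equation}\label{eq:taylor}
\mathcal E_n=\tfrac12\xi^{\top}\Gamma\xi+o(1)|\xi|^2\qquad\text{as }(a,B)\to(a_0,b_0),
\end{equation}
uniformly in $n$ and $N$. If $a_n\to a_0$, Lyapunov's central limit theorem shows that $\xi$ converges under $\bbP^{a_n}$ to a centered Gaussian vector $\xi^*$ with covariance $\Sigma$.

Regard $x=t(F(b)-F(a))M(\theta)/Z$ as a function of $(b,\theta)$. At the minimizer its partial derivatives are $r\Sigma_{11}$ and $\Sigma_{12}$. Differentiating $L_b=\theta-xf(b)/(F(b)-F(a))+(1-t)f(b)/(1-F(b))$ therefore gives $L_{bb}=-\gamma-r^2\Sigma_{11}$ and $L_{b\theta}=1-r\Sigma_{12}$. Also $v=\Sigma_{22}$. With $\mathrm I$ the identity matrix, it follows that
\[
\det(\mathrm I-\Sigma\Gamma)=(1-r\Sigma_{12})^2-\Sigma_{22}(\gamma+r^2\Sigma_{11})=L_{b\theta}^2+vL_{bb}=vG_{bb}>0 .
\]
The eigenvalues of $\Sigma\Gamma$ are real, and their product is $-r^2\det\Sigma\le0$. So one of them is non-positive, and the display shows that both are less than $1$. Consequently
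\begin{equation}\label{eq:gauss}
\bbE\exp(\tfrac12\xi^{*\top}\Gamma\xi^*)=(vG_{bb})^{-1/2}.
\end{equation}

c) \emph{Uniform integrability.} Choose $\eps>0$ so small that, with $\Sigma'=\Sigma+\eps\mathrm I$, the eigenvalues of $\Sigma'\Gamma$ are less than $1$. Then $\Gamma<\Sigma'^{-1}$ as quadratic forms. Choose $\eps'\in(0,1)$ with $(1+\eps')(\Gamma+\eps'\mathrm I)\le\mathsf C:=(1-\eps')\Sigma'^{-1}$. Expand the cumulant generating function of $(\chi_1,\nu_1')$ to second order, and use $\bbE^a\xi=O(n^{-1/2})$. This gives $C_1,\delta_1>0$ such that
\begin{equation}\label{eq:subg}
\bbE^ae^{z^\top\xi}\le C_1e^{z^\top\Sigma'z/2}\qquad\text{for }|z|\le\delta_1\sqrt n,\ |a-a_0|\le\delta_1\text{ and large }n.
\end{equation}
Let $\mathcal N$ be an independent centered Gaussian vector with covariance $\mathsf C$, and let $E_n=\{|\mathsf C\xi|\le\delta_1\sqrt n/2\}$. On $E_n$, for large $n$,
\[
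\bbE\big[e^{\mathcal N^\top\xi};|\mathcal N|\le\delta_1\sqrt n\,\big|\,\xi\big]=e^{\xi^\top\mathsf C\xi/2}\,\bbP\big(|\mathcal N+\mathsf C\xi|\le\delta_1\sqrt n\,\big|\,\xi\big)\ge\tfrac12e^{\xi^\top\mathsf C\xi/2}.
\]
For small $\delta$, \eqref{eq:taylor} and \eqref{eq:subg} now give
\[
\bbE^a\big[e^{(1+\eps')\mathcal E_n};E_n,\ |B-b_0|<\delta\big]\le2C_1\,\bbE e^{\mathcal N^\top\Sigma'\mathcal N/2}<\infty .
\]
By \eqref{eq:subg} and Chernoff's inequality, $\bbP^a(E_n^c)\le e^{-cn}$ for large $n$, where $c>0$ does not depend on $\delta$. Since $|\xi_1|\le\sqrt n$, we have $\mathcal E_n\le cn/2$ on $\{|B-b_0|<\delta\}$ if $\delta$ is small. So $E_n^c$ contributes $o(1)$ to \eqref{eq:phi}, uniformly in $a$. Thus $\phi_n$ is uniformly bounded, and we may pass to weak limits in \eqref{eq:phi}.

d) \emph{The emptiness probability.} If $a_n<0$, then $\pi=1$, and \eqref{eq:gauss} gives the first limit.

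Let $a_n>0$. Put $\beta_n=f(a_0)/F(a_n)$ and $H_n(s)=1-F(a_n-s)/F(a_n)$. Then $\pi_{n,i}(a_n)$ is the left side of \eqref{eq:ballot} with $H_n(s)$ in place of $\beta s$. Given a small $\eps>0$, we have for large $n$
\begin{equation}\label{eq:sandwich}
\min\{1,(1-\eps)\beta_ns\}\le H_n(s)\le\min\{1,(1+\eps)\beta_ns\}.
\end{equation}
This holds for all $s>0$ if $a_0=0$, and for $s$ below some $s_\eps>0$ if $a_0>0$. The variable $m-N$ is binomial with parameters $m$ and $F(a_n)/Z$.

Suppose that $a_n=\alpha/n$. Then $\beta_n/n\to1/\alpha$, so \eqref{eq:ballot} and \eqref{eq:sandwich} give $\pi_{n,i}(a_n)\to\bbE(1-S_i/\alpha)_+$ for each $i$. The variable $m-N$ converges to a Poisson variable with mean $\lambda\alpha$. Given $m-N=i$, the sum $\sum_l\nu_l'$ consists of $m-i$ independent twisted service times, so $\xi$ has the same limit $\xi^*$ for each $i$. Thus $m-N$ and $\xi$ are asymptotically independent. By \eqref{eq:gauss} and \eqref{eq:mg1}, $\phi_n(a_n)\to p(\alpha)$.

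Suppose that $q=0$ and $na_n\to\infty$. Then $m-N\to\infty$ and $\beta_n(m-N)/n\to\lambda$ in probability. It therefore suffices to show that $\pi_{n,i_n}(a_n)\to1-\lambda\rho$ whenever $i_n\to\infty$ and $\beta_ni_n/n\to\lambda$. Take $\eps$ with $(1+\eps)\lambda\rho<1$. For $\beta=(1\pm\eps)\beta_n$, the probability \eqref{eq:ballot} tends to $1-(1\pm\eps)\lambda\rho$. If $a_0=0$, the claim follows from \eqref{eq:sandwich}.

If $a_0>0$, we must also check that the constraints at $s\ge s_\eps$ hold with probability tending to one, for $H_n$ and for both comparison functions. By the Glivenko--Cantelli argument, $n^{-1}\sum_{l\le i_n}\nu_l\ind{U_l\le H_n(s)}$ converges uniformly to $t\rho(F(a_0)-F(a_0-s))/Z(a_0,b_0,\theta_0)$. This limit is bounded and continuous, so by Lemma~\ref{lem:min}b) it stays below $s$ by a fixed margin on $[s_\eps,\infty)$. For the comparison functions the corresponding limits are at most $(1+\eps)\lambda\rho s$, and the same holds. Letting $\eps\downarrow0$ completes the proof.
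\end{proof}

\subsection{The overflow probability}
\begin{theorem}[Exact Asymptotics]\label{thm:exact}
Let Assumption~\ref{ass} hold, and suppose that all minimizers are regular. Then
\[
\bbP(W^n_k>y)\sim e^{-nG_*}\sum_{(a,b)}A\,\omega^{nt-k}\,c_n ,
\]
where the sum is over the finitely many minimizers, the constants are those of \eqref{eq:const} and \eqref{eq:zeta}, and
\[
c_n=\begin{cases}
(1-\lambda\rho)\,(\det\nabla^2G)^{-1/2},&a>0,\\[2pt]
\tfrac12(1-\lambda\rho)\,(\det\nabla^2G)^{-1/2},&a=0,\ q=0,\\[2pt]
(\theta^{-1}+\zeta^{-1})\,(2\pi nG_{bb})^{-1/2},&a=0,\ q>0.
\end{cases}
\]
\end{theorem}
\begin{proof}
Since $y>0$ and the epochs have a density, $\bbP(W^n_k=y)=0$. Take disjoint $\delta$-neighborhoods of the minimizers as in Lemma~\ref{lem:local}. We first show that the probability that $W^n_k\ge y$, with $(\sigma,T_{(k)})$ outside these neighborhoods, is $O(e^{-n(G_*+c)})$ for some $c>0$.

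If $\sigma<-C$, then $S_n>nC$. By Chernoff's inequality and Proposition~\ref{prop:cond}, we may therefore restrict $(\sigma,T_{(k)})$ to a compact subset of $\{a\le b,\ 0<b<x_F\}$ that contains no minimizer. We have $G>G_*$ at every point $(a,b)$ of this set. For $a<0$ this follows from $L(a,b,\theta)=L(0,b,\theta)+\theta|a|$ and Lemma~\ref{lem:min}a). So we can pick $\theta$ with $L(a,b,\theta)>G_*$.

If $|\sigma-a|\le\eps$ and $|T_{(k)}-b|\le\eps$, then the $\nu_i$ of the jobs arriving in $[a-\eps,T_{(k)})$ sum to at least $n(y+b-a-2\eps)$. Condition on $T_{(k)}$ and apply Chernoff's inequality. The probability of this event is at most
\[
k\binom nk(1-F(b-\eps))^{n-k}\,Z(a-\eps,b+\eps,\theta)^m\,e^{-n\theta(y+b-a-2\eps)} .
\]
Its exponential decay rate tends to $L(a,b,\theta)>G_*$ as $\eps\downarrow0$. A finite covering proves the claim.

It remains to evaluate the integral in Lemma~\ref{lem:local}. We use \eqref{eq:Ghat} and dominated convergence, with $\delta$ small. If $a_0>0$, the substitution $a=a_0+z/\sqrt n$ shows that the integral is asymptotic to
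\[
e^{-nG_*}(1-\lambda\rho)\sqrt{\frac{2\pi G_{bb}}{n\det\nabla^2G}} .
\]
If $a_0=0$, the substitution $a=\alpha/n$ shows that the part over $a<0$ is asymptotic to $e^{-nG_*}/(n\theta_0)$. When $q=0$ this is negligible, and the part over $a>0$ is asymptotic to half of the display. When $q>0$, the part over $a>0$ is asymptotic to $n^{-1}e^{-nG_*}\int_0^\infty e^{-q\alpha}p(\alpha)\,d\alpha=e^{-nG_*}/(n\zeta)$, by \eqref{eq:mg1}.
\end{proof}

\subsection{Regularity, and uniform scattering}
We now show that the regularity hypothesis excludes nothing in the uniform case, and only a null set of parameters in general.

\begin{proposition}\label{prop:regular}
a) If $F$ is uniform on $[0,1]$ and Assumption~\ref{ass} holds, there is exactly one minimizer, and it is regular.

\noindent b) Let $F$ and $\nu$ satisfy parts (ii) and (iii) of Assumption~\ref{ass}, and consider the queue with service times $c\nu$, where $c>0$. For Lebesgue-almost every $(t,y,c)$ such that $0<t<1$ and (iv) holds, all minimizers are regular.
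\end{proposition}
\begin{proof}
a) Let $(a,b)$ be a minimizer, with maximizer $\theta$. Since $Z$ and $1-b$ are affine in $(a,b)$, the function $L(\cdot,\cdot,\theta)$ is convex. Its Hessian has determinant
\begin{equation}\label{eq:det}
\frac{t(1-t)(M(\theta)-1)^2}{Z^2(1-b)^2}>0 .
\end{equation}
By the first-order conditions of Lemma~\ref{lem:min}a), $(a,b)$ is the unique minimum point of $L(\cdot,\cdot,\theta)$ in $\{a\ge0\}$. Since $G\ge L(\cdot,\cdot,\theta)$, with equality at $(a,b)$, it is the only minimizer. The matrix $\nabla^2G$ is the sum of this Hessian and $v^{-1}(L_{a\theta},L_{b\theta})^\top(L_{a\theta},L_{b\theta})$, so it is positive definite.

b) Rescale $\theta$ by $c$, and put $y'=y/c$ and $c'=1/c$. The first term of $L$ becomes $\theta(y'+c'(b-a))$, and the other terms do not involve $(y',c')$. It suffices to show that the exceptional values of $\mathsf p=(y',c',t)$ form a null set. Let $\nabla L$ be the gradient in $(a,b,\theta)$. At a minimizer $G_{bb}\ge0$, and $\nabla^2G$ is positive semidefinite if $a>0$. Also $\det\nabla^2L=-v\det\nabla^2G$ and $L_{bb}L_{\theta\theta}-L_{b\theta}^2=-vG_{bb}$. An irregular minimizer therefore gives a solution of one of the following systems:
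\begin{enumerate}
\item[(1)] $a>0$, $\nabla L=0$ and $\det\nabla^2L=0$;
\item[(2)] $a=0$ and $\nabla L=0$;
\item[(3)] $a=0$, $L_b=L_\theta=0$ and $L_{bb}L_{\theta\theta}=L_{b\theta}^2$.
\end{enumerate}
The derivatives of $\nabla L$ with respect to $y'$, $c'$ and $t$ are
\[
(0,0,1),\qquad(-\theta,\theta,b-a),\qquad\nabla\log\frac{1-F(b)}Z .
\]
The first two are linearly independent and orthogonal to $(1,1,0)$. When $L_a+L_b=0$, the inner product of the third with $(1,1,0)$ is $-f(b)/(t(1-F(b)))\ne0$. So near each of its solutions, the equation $\nabla L=0$ defines $\mathsf p$ as a $C^1$ function of $(a,b,\theta)$. The Jacobian of this function is singular exactly where $\det\nabla^2L=0$. Countably many such neighborhoods cover all solutions.

In case (1), $\mathsf p$ is thus a critical value of one of countably many $C^1$ maps between open subsets of $\bbR^3$. These values form a null set, by Sard's theorem. In case (2), $\mathsf p$ lies in a countable union of $C^1$ images of planar sets, which is null. In case (3), fix $t$. The derivatives of $(L_b,L_\theta)$ with respect to $y'$ and $c'$ are $(0,1)$ and $(\theta,b)$, which are linearly independent. The argument of case (1) then applies in $\bbR^2$, and Fubini's theorem completes the proof.
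\end{proof}

For uniform epochs the first case of Theorem~\ref{thm:exact} has a closed form, which does not depend on $t$. Put $g(\theta)=\theta/(M(\theta)-1)$ and $\Psi=g-1-\log g$.

\begin{corollary}\label{cor:uniform}
Let $F$ be uniform on $[0,1]$ and let Assumption~\ref{ass} hold. The minimizer has $a>0$ if and only if some $\theta\in(0,\theta_*)$ satisfies $\Psi'(\theta)=y$ and $0<(1-g(\theta))/\theta<1-(1-t)/g(\theta)$. In that case
\[
\bbP(W^n_k>y)\sim\frac{1-\rho\,g(\theta)}{\theta\sqrt{\Psi''(\theta)}}\;e^{-n(\theta y-\Psi(\theta))}.
\]
\end{corollary}
\begin{proof}
For fixed $\theta$, the equations $L_a=L_b=0$ give $Z=t/g$, $1-b=(1-t)/g$ and $b-a=(1-g)/\theta$. At this point $L=\theta y-\Psi(\theta)$, and hence $L_\theta=y-\Psi'(\theta)$. The stated conditions thus say that $L$ has a critical point with $0<a<b<1$. Since $L$ is convex in $(a,b)$ and concave in $\theta$, such a point gives the minimizer. The converse follows from Lemma~\ref{lem:min}a).

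At this point $\omega=1$, $\lambda=g$ and $A=g/\sqrt{t(1-t)v}$. The Schur complement of the $(a,b)$ block in $\nabla^2L$ is $-\Psi''(\theta)$. By \eqref{eq:det}, $v\det\nabla^2G=-\det\nabla^2L=\Psi''g^2\theta^2/(t(1-t))$. Now apply Theorem~\ref{thm:exact} and Proposition~\ref{prop:regular}a).
\end{proof}

As an illustration, take uniform epochs and exponential service times with mean $\rho<1$. Then $g(\theta)=1/\rho-\theta$, and $\Psi'(\theta)=y$ means $g=1/(1+y)$. The condition of Corollary~\ref{cor:uniform} becomes $0<y<y_c:=t(1-\rho)/(1-t)$, and in this range
\[
\bbP(W^n_k>y)\sim\rho\,(1+y)^{n-1}e^{-ny/\rho}.
\]
At $y=y_c$ the right side must be halved. For $y>y_c$ the most likely busy period starts at time $0$ with $q>0$, and the probability is of order $n^{-1/2}e^{-nG_*}$.

\section{Conclusions}
The workload found by the $k$th job in the $RS/GI/1$ queue satisfies an LDP whatever the arrival and service distributions, with the explicit rate function \eqref{eq:J}. This settles the problem of general arrival distributions raised in \cite{Ho}. Under Assumption~\ref{ass} we have also determined the overflow probability up to a factor $1+o(1)$, for all parameters when the epochs are uniform and for almost all parameters otherwise.

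Several questions remain. Our LDP concerns one job at a time, and we have not addressed a sample path version when the support of $F$ has gaps. Theorem~\ref{thm:exact} does not cover heavy-tailed service times, for which the upper branch $K^+$ vanishes and a slower speed is needed. Nor does it cover the lower tail. There the twisted path of Lemma~\ref{lem:twist} can follow the constraint over a whole interval, so we expect the correction to the exponential rate to take a different form.

\begin{thebibliography}{99}
\bibitem{Be} V.~E. Bene\v{s} (1963). \emph{General Stochastic Processes in the Theory of Queues}. Addison-Wesley.
\bibitem{BHL} G.~Bet, R.~van der Hofstad and J.~S.~H. van Leeuwaarden (2019). Heavy-traffic analysis through uniform acceleration of queues with diminishing populations. \emph{Math. Oper. Res.} 44, 821--864.
\bibitem{BD} D.~D. Botvich and N.~G. Duffield (1995). Large deviations, the shape of the loss curve, and economies of scale in large multiplexers. \emph{Queueing Systems} 20, 293--320.
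\bibitem{DCM} S.~Della Corte and M.~Mandjes (2026). Sample-path large deviations for scheduled arrival processes with unpunctuality. arXiv:2607.12666.
\bibitem{DM} G.~Delsing and M.~Mandjes (2020). A transient Cram\'er--Lundberg model with applications to credit risk. arXiv:2005.06970.
\bibitem{DZ} A.~Dembo and O.~Zeitouni (1998). \emph{Large Deviations Techniques and Applications}, 2nd edn. Springer.
\bibitem{DiZa} I.~H. Dinwoodie and S.~L. Zabell (1992). Large deviations for exchangeable random vectors. \emph{Ann. Probab.} 20, 1147--1166.
\bibitem{DMT} K.~R. Duffy, C.~Macci and G.~L. Torrisi (2011). Sample path large deviations for order statistics. \emph{J. Appl. Probab.} 48, 238--257.
\bibitem{GH} P.~W. Glynn and H.~Honnappa (2017). On Gaussian limits and large deviations for queues fed by high intensity randomly scattered traffic. arXiv:1708.05584.
\bibitem{Gr} U.~Grenander (1956). On the theory of mortality measurement, II. \emph{Skand. Aktuarietidskr.} 39, 125--153.
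\bibitem{Hog} T.~H\"oglund (1990). An asymptotic expression for the probability of ruin within finite time. \emph{Ann. Probab.} 18, 378--389.
\bibitem{Ho} H.~Honnappa (2017). Rare events of transitory queues. \emph{J. Appl. Probab.} 54. arXiv:1705.08410.
\bibitem{HJW} H.~Honnappa, R.~Jain and A.~R. Ward (2015). A queueing model with independent arrivals, and its fluid and diffusion limits. \emph{Queueing Systems} 80, 71--103.
\bibitem{LMS} V.~Leijdekker, M.~Mandjes and P.~Spreij (2009). Sample-path large deviations in credit risk. arXiv:0909.5610.
\bibitem{ML} A.~Martin-L\"of (1982). A Laplace approximation for sums of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 59, 101--115.
\bibitem{NRSV} I.~Norros, J.~W. Roberts, A.~Simonian and J.~T. Virtamo (1991). The superposition of variable bit rate sources in an ATM multiplexer. \emph{IEEE J. Sel. Areas Commun.} 9, 378--387.
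\bibitem{Si} D.~Siegmund (1982). Large deviations for boundary crossing probabilities. \emph{Ann. Probab.} 10, 581--588.
\bibitem{Ta} L.~Tak\'acs (1967). \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley.
\end{thebibliography}
\end{document}
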